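# Counting the History Variables Needed by Induced Action Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Must agents who tell each other all they know send ever longer messages? That depends on the communication pattern, and no algorithm can tell. In 2023, Castañeda, van Ditmarsch, Rosenblueth, and Velázquez simulated iterated communication patterns by induced action models, in which agents only send the values of their local variables. For this they added exponentially many history variables. We ask how many are needed to reproduce round $n+1$ up to isomorphism, given a pattern and a finite initial model, if the variables may be chosen afresh in each round. We show that the number is either $\Theta(n)$ or $O(\log n)$. The smallest action model for the round has exponential size in the first case and bounded size in the second, and it is decidable which case holds. Within the second case, every iterated logarithm occurs as a growth rate, and so does $\log\log^* n$. The number can also tend to infinity below any given computable, nondecreasing, unbounded function. With the set of agents as part of the input, deciding whether it is bounded is $\Sigma^0_2$-complete. In distributed computing terms, these are results on the message size of full-information protocols under oblivious message adversaries.

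## 1 Introduction

A communication pattern says who may hear from whom in a round of communication, where an agent who is heard reveals all she knows [4, 15]. An action model [1] has to say what is revealed. Castañeda et al. [5] showed that the two are incomparable in update expressivity. They also showed that on an interpreted system a pattern has the same effect as its *induced action model*, in which agents reveal only the values of their local variables. To continue this simulation beyond the first round, they give each agent a history variable for each of her possible views. This makes exponentially many variables, and an action model of doubly exponential size.

How many history variables are needed? The variables of a sender need not determine her view. They only have to determine it for a receiver, who already knows a good deal. Let $\beta(n)$ be the least number of additional local variables per agent with which the induced action model reproduces round $n+1$, up to isomorphism. Up to an additive constant, this is the message size of an optimal deterministic implementation of the full-information protocol in that round. Let $\alpha(n)$ be the least size of any action model, with unrestricted preconditions, that reproduces the round. For finite initial models we prove the following.

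1. If a pattern has what we call a *backlog*, then $\alpha(n)=2^{\Theta(n)}$ and $\beta(n)=\Theta(n)$. Otherwise, $\alpha$ is bounded and $\beta(n)=O(\log n)$. Having a backlog is decidable.
2. For each $j\ge1$ there is a pattern with $\beta(n)=\log^{(j)}n+O(1)$, where $\log^{(j)}$ is the $j$-fold binary logarithm. There is also one with $\beta(n)=\log\log^*n+O(1)$.
3. For each computable, nondecreasing, unbounded $f$ there is a pattern with $\beta(n)\to\infty$ and $\beta(n)\le f(n)+O(1)$.
4. Deciding whether $\beta$ is bounded is $\Sigma^0_2$-complete, even for patterns without backlog.

The first item is elementary, and the other three are our main results. In those, the number of agents depends on the pattern, and $\alpha$ is bounded. So each agent learns only boundedly many bits per round. Messages have to grow because a sender does not know which bits the receiver lacks.

Earlier results on these quantities concern particular patterns. Velázquez et al. [15] gave action models with six actions for every round of two-agent immediate snapshot, and left the case of more agents open. Delporte-Gallet et al. [7] studied wait-free computation with one-bit messages. Closest to our question are Toyos-Marfurt and Kuznetsov [13, 14]. For the iterated snapshot and collect models, they show that constant message size suffices for two processes, whereas for more processes it is linear in the number of rounds. As far as we know, no rate between constant and linear had been found for any pattern.

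Berwanger and Doyen [2] showed that a regular indistinguishability relation is given by finite-state observations iff its information tree has bounded branching, and that this is decidable. Exponential branching in full-information protocols was observed in [3]. These results correspond to $\alpha$, and they do not ask whether the senders can compute the observations. The connection between zero-error messages and colourings goes back to Witsenhausen [16]. Finite colourability of automatic graphs was recently shown undecidable by means of shift graphs [17]. We also use shift graphs, but we need a different reduction, because a pattern has no preconditions and cannot exclude any sequence of its graphs.

We proceed as follows. Sect. 2 recalls the structures and defines $\alpha$ and $\beta$. Sect. 3 proves the first item. Sect. 4 turns a class of colouring problems into communication patterns. We use this in Sect. 5 for the second item and in Sect. 6 for the remaining two.

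## 2 Communication patterns and the cost of a round

### 2.1 Structures

We follow [5]. Let $A$ be a finite set of agents and $P$ a finite set of variables, each belonging to one agent. An *epistemic model* $M=(W,\sim,L)$ has a nonempty set of worlds $W$, an equivalence relation $\sim_a$ for each agent, and a valuation $L$. Variables are *local*: those of $a$ are constant on $\sim_a$-classes. All our models are finite. We write $\sim_B$ for $\bigcap_{b\in B}\sim_b$.

A *communication graph* $R$ is a reflexive relation on $A$. The set of agents that $a$ hears in $R$ is $Ra$, and $RB=\bigcup_{b\in B}Rb$. We write $R\equiv_BR'$ if $Rb=R'b$ for all $b\in B$. A *communication pattern* $\mathbf R$ is a nonempty set of communication graphs. The update $M\odot\mathbf R$ has domain $W\times\mathbf R$, and
$$(w,R)\sim_a(w',R')\quad\text{iff}\quad Ra=R'a\text{ and }w\sim_{Ra}w'.$$

An *action model* $\mathbf U$ has a set of actions, an equivalence relation on it for each agent, and a precondition for each action. The update $M\otimes\mathbf U$ consists of the pairs $(w,e)$ such that $w$ satisfies the precondition of $e$, related componentwise. In both updates a new world inherits the valuation of $w$.

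The *induced action model* $\mathbf U(\mathbf R)$ has actions $(R,Q)$ for $R\in\mathbf R$ and $Q\subseteq P$, with the precondition that the valuation is $Q$. Here $(R,Q)\sim_a(R',Q')$ iff $Ra=R'a$ and $Q,Q'$ agree on the variables of the agents in $Ra$.

### 2.2 Cost

Fix $M$ and $\mathbf R$, and let $M_n$ be the result of updating $M$ with $\mathbf R$ $n$ times. Its worlds are pairs $(w,\sigma)$, where $\sigma\in\mathbf R^n$ is a *history*. Constants in asymptotic notation may depend on $M$ and $\mathbf R$.

**Definition 1 (Cost of a round).** A *labelling* of $M_n$ of width $m$ gives each agent $b$ a map from worlds to $\{0,1\}^m$ that is constant on $\sim_b$-classes. We regard it as $m$ further local variables per agent, which extend $M_n$ to a model $M'$ with valuation $L'$. The labelling is *adequate* if $(v,R)\mapsto(v,(R,L'(v)))$ is an isomorphism from $M'\odot\mathbf R$ to $M'\otimes\mathbf U(\mathbf R)$, where the action model is induced over all variables. The least width of an adequate labelling is $\beta(n)$.

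Further, $\alpha(n)$ is the least number of actions of an action model $\mathbf U$ for which some isomorphism from $M_n\odot\mathbf R$ to $M_n\otimes\mathbf U$ preserves first coordinates. Here any set of worlds of $M_n$ may serve as a precondition.

Isomorphism is the appropriate notion in a history-based setting: if valuations identify the initial world and the history, a bisimulation relating all worlds is an isomorphism. Unfolding the two updates shows that a labelling is adequate iff the following holds for all $a\in A$ and $S\in\mathbf R$.

> **(A)** If $v\sim_av'$, and every $b\in Sa$ has the same label and the same values of her variables in $P$ at $v$ and at $v'$, then $v\sim_{Sa}v'$.

The *cone* of a nonempty $B\subseteq A$ in $\sigma=R_1\dots R_n$ is defined by $B_n=B$ and $B_{t-1}=R_tB_t$. By reflexivity, $B_n\subseteq\dots\subseteq B_0$. We write $\sigma B$ for $B_0$.

**Lemma 2.** *Let $\sigma'=R'_1\dots R'_n$. Then $(w,\sigma)\sim_B(w',\sigma')$ iff $w\sim_{\sigma B}w'$ and $R_t\equiv_{B_t}R'_t$ for all $t$. Moreover, if $R_s\equiv_{B_s}R'_s$ for all $s>t$, the cones of $B$ in $\sigma$ and $\sigma'$ coincide at all times from $t$ on.*

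*Proof.* By definition, $(v,R)\sim_B(v',R')$ iff $R\equiv_BR'$ and $v\sim_{RB}v'$. Also, $R\equiv_BR'$ implies $RB=R'B$. Both claims follow by induction. ∎

If $M$ has one world, we identify the worlds of $M_n$ with histories and write $\sigma\sim_B\sigma'$.

**Lemma 3.** *Replacing $M$ by a one-world model changes $\beta(n)$ by at most $|W|$.*

*Proof.* An adequate labelling of $M_n$, restricted to the worlds $(w,\sigma)$ for a fixed $w$, is an adequate labelling of histories. Conversely, take an adequate labelling of histories. Append to the label of $b$ at $(w,\sigma)$ the $\sim_{\sigma\{b\}}$-class of $w$, written with $|W|$ bits. By Lemma 2 this is a labelling. Under the hypothesis of (A), the old labels give $\sigma\sim_{Sa}\sigma'$, and the appended ones give $w\sim_{\sigma\{b\}}w'$ for all $b\in Sa$. ∎

## 3 Action models for a round are bounded or exponential

Let $\Delta(n)$ be the largest number of $\sim_{Sa}$-classes within one $\sim_a$-class of $M_n$, over all $a\in A$ and $S\in\mathbf R$. The idea of numbering these classes is from [2].

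**Lemma 4.** *$\Delta(n)\le\alpha(n)\le|\mathbf R|\cdot\Delta(n)^{|A|}$, and $\alpha(n)\le|\mathbf R|\cdot2^{|P|+|A|\beta(n)}$.*

*Proof.* Let $v\sim_av'$ and $v\not\sim_{Sa}v'$. Then $(v,S)\not\sim_a(v',S)$, so their images $(v,e)$ and $(v',e')$ under an isomorphism have $e\ne e'$. This gives the first inequality.

For the second, number the $\sim_{Sa}$-classes within each $\sim_a$-class, for each $a$ and each set $Sa$. Take actions $(S,(i_a)_{a\in A})$, with the precondition that for every $a$ the current $\sim_{Sa}$-class has number $i_a$. Two actions are related for $a$ if they agree on $Sa$ and on $i_a$. For each world and each $S$ exactly one of these actions is executable, and the resulting bijection is an isomorphism.

The last bound is the size of the induced action model for an adequate labelling. ∎

**Definition 5 (Backlog).** A *backlog* consists of an agent $a$, graphs $S,R,R'\in\mathbf R$, and a history $\tau$ such that, for $B=\tau\{a\}$ and $C=\tau(Sa)$,
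$$RB=B,\qquad R\equiv_BR',\qquad R\not\equiv_CR'.$$

Informally, choices between $R$ and $R'$ can pile up unnoticed by $a$, and after $\tau$ the graph $S$ delivers them all at once. Having a backlog is decidable, since the possible pairs $(B,C)$ are found by a search in the finite set $\mathcal P(A)^2$.

**Example 6 (Byzantine generals and immediate snapshot).** Let $I$ be the identity graph and $U$ the universal graph, and let $R^{ab}$ extend $I$ by having $b$ hear $a$. The pattern $\{I,R^{ab}\}$ of the Byzantine generals has no backlog: $a$ never hears $b$, and $b$ distinguishes the two graphs. Two-agent immediate snapshot $\{R^{ab},R^{ba},U\}$ has none either, because there $RB=B$ and $R\equiv_BR'$ imply $R=R'$. With three or more agents, immediate snapshot has a backlog. Take $S=U$, the empty history, and two schedules in which $a$ goes first and alone.

**Proposition 7.** *If $\mathbf R$ has a backlog, then $\alpha(n)=2^{\Theta(n)}$ and $\beta(n)=\Theta(n)$.*

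*Proof.* Fix $w$ and consider the worlds $(w,\rho\tau)$ for $\rho\in\{R,R'\}^{n-|\tau|}$. Throughout $\rho$, the cone of $a$ equals $B$ and the cone of $Sa$ contains $C$. By Lemma 2 these worlds lie in one $\sim_a$-class and in pairwise different $\sim_{Sa}$-classes. So $\Delta(n)\ge2^{n-|\tau|}$, and Lemma 4 gives both lower bounds. For the upper bounds, note that $M_n$ has $|W|\cdot|\mathbf R|^n$ worlds, and that giving different labels to different classes is adequate. ∎

**Proposition 8.** *If $\mathbf R$ has no backlog, then $\alpha$ is bounded and $\beta(n)=O(\log n)$.*

*Proof.* Let $\sigma\sim_a\sigma'$ and $S\in\mathbf R$, and let $B_t$ and $C_t$ be the cones of $a$ and of $Sa$ in $\sigma$. Call round $t$ *critical* if $B_{t-1}\ne B_t$. There are fewer than $|A|$ critical rounds, and they depend only on the $\sim_a$-class of $\sigma$. We have:

> $(*)$ If $R_t\not\equiv_{C_t}R'_t$, then $t$ is critical.

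Indeed, otherwise $a$, the graphs $S,R_t,R'_t$, and the history $R_{t+1}\dots R_n$ form a backlog. Hence two $\sim_a$-related worlds with the same initial world and the same graphs in the critical rounds are $\sim_{Sa}$-related. So $\Delta(n)\le|W|\cdot|\mathbf R|^{|A|-1}$, and $\alpha$ is bounded.

For $\beta$ we may assume that $M$ has one world. For agents $b,c$, define a word $y_{b,c}(\sigma)$ of length $n$. Its $t$-th letter is the set $R_tc$ if $c$ is in the cone of $b$ at time $t$, and $\bot$ otherwise. This word depends only on the $\sim_b$-class of $\sigma$. Colour all words of length $n$ over this alphabet so that distinct words at Hamming distance less than $|A|$ get different colours. Greedy colouring needs $n^{O(1)}$ colours. Let the label of $b$ list the colours of $y_{b,c}(\sigma)$ for all $c$.

To verify (A), let $\sigma\sim_a\sigma'$, $b\in Sa$, and $\sigma\not\sim_b\sigma'$. Let $D_t$ be the cone of $b$ in $\sigma$. Take the last $t$ with $R_t\not\equiv_{D_t}R'_t$, and $c\in D_t$ with $R_tc\ne R'_tc$. By Lemma 2, the words $y_{b,c}(\sigma)$ and $y_{b,c}(\sigma')$ agree after $t$ and differ at $t$. At every time $s\le t$, agent $c$ is in both cones of $b$. A difference at $s$ therefore means $R_sc\ne R'_sc$. As $c\in D_s\subseteq C_s$, round $s$ is then critical by $(*)$. So the two words are distinct and at distance less than $|A|$, and the labels of $b$ differ. ∎

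**Corollary 9.** *The following are equivalent, and decidable: $\mathbf R$ has no backlog; $\alpha$ is bounded; $\alpha(n)=2^{o(n)}$; $\beta(n)=O(\log n)$; $\beta(n)=o(n)$.*

## 4 Communication patterns for colouring problems

We now construct patterns without backlog for which $\beta$ can be controlled. There will be a receiver who knows the history except for at most $k$ binary choices. She has to learn these from observers who, in general, do not know in which rounds the choices were made. We first state the observers' task as a colouring problem.

**Definition 10 (Scheme).** A *scheme* has a number $k\ge2$ and an alphabet $Z$. The alphabet consists of *choices* $e_i^0,e_i^1$ and of pairwise disjoint finite sets $\Gamma_i$ of *fillers*, for $1\le i\le k$. These letters have *index* $i$. The scheme also has a finite set $O$ of *observers*. Each observer $o$ *sees* letters through a map $h_o:Z\to\Sigma$, extended letterwise to words, where $\Sigma$ is a finite alphabet containing the *blank* $0$. We require:

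- each $\Gamma_i$ contains an *idle* filler, which all observers see as blank;
- one observer, the *guard*, sees all fillers as blank and sees $e_i^x$ as $(i-x)\bmod k$.

A *template* is an expression
$$\theta=u_0\,e_1\,u_1\,e_2\dots e_k\,u_k,\qquad u_0\in Z^*,\quad u_i\in\Gamma_i^*\ \text{ for }i\ge1.$$
Its *readings* $\theta^0,\theta^1\in Z^*$ result from giving all $k$ displayed choices the superscript $0$, respectively $1$. A family of colourings $c_o$ of words over $\Sigma$ *separates* $\theta$ if $c_o(h_o(\theta^0))\ne c_o(h_o(\theta^1))$ for some observer $o$. We let $\chi(n)$ be the least $q$ such that some family of colourings with $q$ colours separates all templates of length at most $n$.

At the displayed choices, the guard sees $1,\dots,k-1,0$ in one reading and $0,1,\dots,k-1$ in the other. So $\chi(n)$ is finite. It is also nondecreasing.

**Proposition 11.** *From a scheme one can compute a communication pattern without backlog such that $\beta(n)=\log\chi(n)+O(1)$ for every finite initial model.*

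*Proof.* By Lemma 3 we may take a one-world model.

*The pattern.* The agents are the observers, *archivists* $d_0,\dots,d_k$, and a *beacon* for each symbol of the disjoint union $\Sigma\cup Z\cup\{e_1,\dots,e_k,\#\}$. Every agent hears herself. Beacons hear nobody else, so their relations are universal. We say that an agent is *shown* a symbol if she hears its beacon and no other beacon.

There is a graph $R_z$ for each $z\in Z$. In $R_z$, observer $o$ is shown $h_o(z)$. If $z$ has index $i$, archivist $d_r$ is treated as follows.

| case | $d_r$ is shown | $d_r$ also hears |
|---|---|---|
| $r<i$ | $z$ | $d_0$ |
| $r\ge i$ and $z$ is a filler | $z$ | $d_i$ |
| $r\ge i$ and $z$ is a choice | $e_i$ | $d_{i-1}$ |

In one further graph $R_\#$, all observers and archivists are shown $\#$, and $d_k$ hears all observers. There are no other edges.

The graphs are distinct, as $d_0$ is always shown the letter itself. We therefore write histories as words $\sigma=z_1\dots z_n$ over $Z\cup\{\#\}$. With $h_o(\#)=\#$, we have $\sigma\sim_o\sigma'$ iff $h_o(\sigma)=h_o(\sigma')$.

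*The uncertainty of an archivist.* Call a word *sorted* if, after deleting all $\#$, the index of each letter is at least that of its predecessor, and strictly greater if the letter is a choice. We claim:

> $(**)$ If $\sigma\sim_{d_r}\sigma'$ and $z_t\ne z'_t$, then $\{z_t,z'_t\}=\{e_i^0,e_i^1\}$ for some $i$, and $z_t\dots z_n$ is sorted. If $r=k$, this suffix contains no $\#$.

Let $r_s$ be the least subscript of an archivist in the cone of $d_r$ in $\sigma$ at time $s$, so that $r_0\le\dots\le r_n$. If $z_s=\#$, then $r_{s-1}=r_s$. If $z_s$ has index $j>r_s$, then $r_{s-1}=0$. If it has index $j\le r_s$, then $r_{s-1}=j$ for a filler and $r_{s-1}=j-1$ for a choice.

By Lemma 2, archivist $d_{r_t}$ is shown the same symbol in $z_t$ and $z'_t$. So these are the two choices of some index $i\le r_t$. Then $r_{s-1}\ge1$ for all $s>t$. Hence each $z_s\ne\#$ with $s\ge t$ has index at most $r_s$. If $z_{s'}$ is the next letter other than $\#$, then $r_s=r_{s'-1}$. This is the index of $z_{s'}$ if that letter is a filler, and one less if it is a choice. So the suffix is sorted. Finally, if $r=k$ and $\#$ occurs after $t$, then the guard is in the cone at time $t$. This is impossible, as she distinguishes $e_i^0$ from $e_i^1$. This proves $(**)$.

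Let $t_i$ be the last round with a choice of index $i$, if there is one. By $(**)$, the members of an archivist's class differ only in the superscripts in rounds $t_1,\dots,t_k$. Such a class thus has at most $2^k$ members. All other agents hear only themselves and beacons. So $\Delta(n)\le2^k$, and by Lemma 4 and Prop. 7 there is no backlog.

*Lower bound.* Take an adequate labelling of width $\beta(n)$, and a template $\theta$ of length $n$. In the round of the displayed $e_i$, the cone of $d_k$ consists of beacons and of archivists with subscript at least $i$. None of them distinguishes $e_i^0$ from $e_i^1$. So $\theta^0\sim_{d_k}\theta^1$, whereas the guard distinguishes the readings. Apply (A) with $a=d_k$ and $S=R_\#$. The labels of $d_k$ and of the beacons agree in the two readings, so those of some observer differ.

The label of an observer $o$ is a function of $h_o(\sigma)$. The labels therefore give colourings that separate all templates of length $n$. For shorter templates, first pad words on the left with blanks, which amounts to padding $u_0$ with idle fillers. Hence $\chi(n)\le2^{\beta(n)}$.

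*Upper bound.* Take colourings $c_o$ with $\chi(n)$ colours that separate all templates of length at most $n$. Define labels as follows.

- A beacon has a constant label.
- The label of an archivist is the set of vectors of superscripts in rounds $t_1,\dots,t_k$ that occur in her class.
- For an observer $o$, let $x$ be the longest suffix of $h_o(\sigma)$ without $\#$. Her label consists of $c_o(x)$ and of the number of occurrences in $x$ of each symbol, modulo $3$.

The width is $\log\chi(n)+O(1)$. Condition (A) is trivial if the receiver hears only herself and beacons. Two cases remain.

First, let $d_r$ hear $d_{r'}$, let $\sigma\sim_{d_r}\sigma'$, and let the labels of $d_{r'}$ agree. Then some $\sigma''\sim_{d_{r'}}\sigma$ has the same vector of superscripts as $\sigma'$. Both $\sigma'$ and $\sigma''$ differ from $\sigma$ only in these superscripts. So $\sigma'=\sigma''$, and $\sigma\sim_{d_{r'}}\sigma'$ as required.

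Second, let $d_k$ hear the observers, let $\sigma\sim_{d_k}\sigma'$, and let the labels of all observers agree. We show that $\sigma=\sigma'$. Let $\varepsilon_i\in\{-1,0,1\}$ be the change of the superscript in round $t_i$ from $\sigma$ to $\sigma'$, with $\varepsilon_i=0$ if there is no such round. By $(**)$, no change is followed by a $\#$. The guard's count of the symbol $i$ changes by $\varepsilon_{i+1}-\varepsilon_i$, with indices modulo $k$. This number lies between $-2$ and $2$ and is divisible by $3$. So all $\varepsilon_i$ are equal.

Suppose they are nonzero. By $(**)$, the suffix that starts at the earliest $t_i$ is sorted and has no $\#$, and it contains a choice of every index. The longest $\#$-free suffixes of $\sigma$ and $\sigma'$ are then the two readings of a template. Some observer colours them differently, which is a contradiction. So all $\varepsilon_i$ are zero. ∎

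## 5 Every iterated logarithm occurs

The *shift graph* $G_j(n)$ of Erdős and Hajnal [8] has the increasing $j$-tuples from $\{1,\dots,n\}$ as vertices. It has an edge between $(p_1,\dots,p_j)$ and $(p_2,\dots,p_{j+1})$ whenever $p_1<\dots<p_{j+1}$. Let $s_j(n)$ be its chromatic number. The next lemma is known [6, 8, 10], and we recall the proof.

**Lemma 12.** *For fixed $j$, $s_j(n)=\Theta(\log^{(j-1)}n)$. Also, $s_J(n)\le6$ for some $J=O(\log^*n)$.*

*Proof.* We have $s_1(n)=n$. Both claims follow by iterating
$$\log s_j(n)\le s_{j+1}(n)\le2\lceil\log s_j(n)\rceil\qquad(n>j).$$
For the left inequality, colour a $j$-tuple with the set of colours of the $(j+1)$-tuples that begin with it. For the right one, write in binary the colours of the initial and the final $j$-tuple of a $(j+1)$-tuple. Colour the $(j+1)$-tuple with the first position where these differ, together with the bit of the initial tuple in that position. Both colourings are proper. ∎

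**Proposition 13.** *For each $j\ge1$ there is a pattern without backlog such that $\beta(n)=\log^{(j)}n+O(1)$.*

*Proof.* Take the scheme with $k=j+1$, only idle fillers, and the guard as the only observer. Let a template have its displayed choices in positions $p_1<\dots<p_{j+1}$. The last $j$ nonblank positions seen by the guard are $p_1,\dots,p_j$ in one reading and $p_2,\dots,p_{j+1}$ in the other. Colouring a word by the colour of this tuple shows that $\chi(n)\le s_j(n)$ for $n\ge k$.

Conversely, take a separating colouring. Give each $j$-tuple the colour of the word of length $n$ that has $1,\dots,j$ in those positions and blanks elsewhere. The templates with idle $u_0$ show that this colouring of $G_j(n)$ is proper. So $\chi(n)=s_j(n)$, and we apply Prop. 11 and Lemma 12. ∎

To obtain slower rates we need another way to prove lower bounds. The *content* of a word over $\Sigma$ is what remains after deleting the blanks. Ramsey's theorem shows that colourings with few colours can be made to depend on content only. This use of it is familiar from order-invariant local algorithms [11].

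**Lemma 14.** *Fix a scheme. For all $q,\ell\ge1$ there is an $n_0$ with $\log^*n_0=O(q+\ell)$ and the following property. If $\chi(n)\le q$ for some $n\ge n_0$, then some family of colourings with $q$ colours, depending only on content, separates all templates of length at most $\ell$.*

*Proof.* We use Ramsey's theorem with the bound of Erdős and Rado [9]. Let the $\ell$-subsets of $\{1,\dots,n\}$ be coloured with $Q$ colours, where $n$ exceeds a tower of twos of height $O(\ell)$ with $Q+\ell$ on top. Then some set of $2\ell$ elements is homogeneous, that is, all its $\ell$-subsets have the same colour.

Let the colourings $c_o$ witness $\chi(n)\le q$. Take an $\ell$-subset $X$ and a blank-free word $x$ of length at most $\ell$. Let $x^X$ be the word of length $n$ with the letters of $x$ on the first $|x|$ elements of $X$ and blanks elsewhere. Colour $X$ with the table of all values $c_o(x^X)$. There are at most $Q=q^{|O|\cdot|\Sigma|^\ell}$ tables, which gives the bound on $n_0$.

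Let $H$ consist of the first $\ell$ elements of a homogeneous set. Every subset of $H$ is an initial part of an $\ell$-subset of the homogeneous set. So on words of length $n$ whose nonblank positions lie in $H$, each $c_o$ depends only on content. This defines the new colourings. A template of length at most $\ell$ can be stretched to length $n$ by placing its letters on $H$ and inserting idle fillers of the appropriate indices. Stretching changes no content, and the stretched template is separated. ∎

In the tables below, an entry $x/y$ under $e_i$ means that the observer sees $e_i^0$ as $x$ and $e_i^1$ as $y$.

**Proposition 15.** *There is a pattern without backlog such that $\beta(n)=\log\log^*n+O(1)$.*

*Proof.* Let $k=3$. Apart from the idle fillers, there is an *inner tick* in $\Gamma_1$ and an *outer tick* in $\Gamma_3$. Apart from the guard, there are two observers.

| | $e_1$ | $e_2$ | $e_3$ | inner tick | outer tick |
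|---|---|---|---|---|---|
| shifter | $\bullet/0$ | $\bullet/\bullet$ | $0/\bullet$ | $\bullet$ | $0$ |
| counter | $\star/0$ | $\bullet/\bullet$ | $0/\star$ | $\bullet$ | $\bullet$ |

By Prop. 11 it suffices to show that $\chi(n)=\Theta(\log^*n)$.

Take $J$ from Lemma 12. The shifter colours the tuple of her last $J$ nonblank positions according to a $6$-colouring of $G_J(n)$. The counter uses the number of $\bullet$ after the last $\star$, modulo $J$. Here and below, a colour is arbitrary where its description does not apply. Let a template have $m-1$ inner ticks in $u_1$. The counter's two numbers differ by $m\ge1$, so she separates the template if $m<J$. If $m\ge J$, the shifter's two tuples are adjacent in $G_J(n)$. So $\chi(n)\le\max\{6,J\}$.

Conversely, let $q=\chi(n)$, and suppose that $n\ge n_0$ in Lemma 14 for $\ell=q+2$. Two of the $q+1$ contents $\bullet^i\star\bullet^{q-i}$ get the same colour from the counter, say those for $i<j$. Take the template with $i$ outer ticks in $u_0$, $j-i-1$ inner ticks in $u_1$, empty $u_2$, and $q-j$ outer ticks in $u_3$. It has length $q+2$. In its readings the counter sees the two chosen contents, and each other observer sees the same content twice. So the template is not separated. Hence $n<n_0$, and $\log^*n=O(q)$. ∎

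## 6 Boundedness of the number of variables is undecidable

Let $T$ be a deterministic Turing machine without input that never halts, and let some of its states be *signal states*. Let $\mu(n)$ be the number of signalling configurations among the first $n$ configurations of its run.

**Proposition 16.** *From $T$ one can compute a pattern without backlog such that $\beta(n)\le\log(\mu(n)+1)+O(1)$, and such that $\beta(n)\to\infty$ if $\mu$ is unbounded.*

As in Prop. 15, a counter will separate the templates with few ticks. The other observers use three colours each. Together they separate every template that does not justify each of its ticks by a signal in the run of $T$.

*Proof.* By Prop. 11 it suffices to construct a scheme with $\chi(n)\le\max\{3,\mu(n)+1\}$, such that $\chi$ is unbounded if $\mu$ is.

*An automaton.* Encode configurations as words in the usual way, so that a finite transducer computes the successor $\xi^+$ of a configuration $\xi$. Let $\xi_{\mathrm{in}}$ be the initial configuration. A *block* is a word $\xi_1;\dots;\xi_r\dashv$ listing $r\ge1$ arbitrary configurations. Let $\Lambda$ be the alphabet of blocks, disjoint from the other symbols in use. Define
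$$F(\xi_1;\xi_2;\dots;\xi_r\dashv)\;=\;\xi_{\mathrm{in}};\xi_1^+;\dots;\xi_{r-1}^+\dashv$$
and extend $F$ blockwise to sequences of blocks. A block is fixed by $F$ iff it lists an initial part of the run of $T$.

Construct a finite automaton $\mathcal A$ whose transitions carry triples of symbols, possibly blank. The triples of contents along its accepting runs are to be exactly the triples
$$(X,\;F(X),\;\bullet^m),$$
where $X$ is a nonempty sequence of blocks and $m$ is at least $1$ and at most the number of signalling configurations in the first block of $X$. For this, $\mathcal A$ simulates a transducer for $F$, may emit one $\bullet$ for each signalling configuration of the first block, and remembers whether it has emitted any.

By adding blank transitions we arrange that $\mathcal A$ has one initial state $\iota$, one final state $\varphi\ne\iota$, and no transition from a state to itself. We also consider a *return transition* from $\varphi$ to $\iota$, which is not part of $\mathcal A$.

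*The scheme.* Let $k=6$. Apart from the idle fillers, $\Gamma_4$ contains the transitions of $\mathcal A$, each of $\Gamma_3$ and $\Gamma_6$ contains a *copy letter* for every symbol of $\Lambda$, and $\Gamma_6$ contains a *tick*. Apart from the guard, there are the following observers.

- Observers *left* and *right* see a copy letter as its symbol. They see a transition as its first, respectively second, component.
- The *counter* sees the tick as $\bullet$ and a transition as its third component.
- Each state $p$ has a *checker*. For $p\ne\varphi$ she sees transitions entering $p$ as $\langle$ and those leaving $p$ as $\rangle$. For $p=\varphi$ the two symbols are exchanged.

In all other cases fillers are seen as blank. The choices are seen as follows.

| | $e_1$ | $e_2$ | $e_3$ | $e_4$ | $e_5$ | $e_6$ |
|---|---|---|---|---|---|---|
| left, right | $0/0$ | $0/0$ | $\star/0$ | $\star/\star$ | $0/\star$ | $0/0$ |
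| counter | $0/0$ | $0/0$ | $\star/0$ | $0/0$ | $0/\star$ | $0/0$ |
| checkers | $\star/\star$ | $\langle\,/0$ | $\rangle\,/0$ | both as the return transition | $0/\,\langle$ | $0/\,\rangle$ |

Given a template, let $y_p$ be the content that the checker of $p$ sees in $e_4u_4$. We claim:

> $(\dagger)$ Ignoring idle fillers, $u_4$ is an accepting run of $\mathcal A$ iff $y_p\in(\langle\rangle)^*$ for all $p$.

The return transition followed by an accepting run is a walk from $\varphi$ to $\varphi$. It enters and leaves each state alternately, which gives one direction. For the other, call $p\ne\varphi$ *occupied* after a prefix of $e_4u_4$ if its checker has seen an unmatched $\langle$, and call $\varphi$ occupied if its checker has not. At the start and at the end only $\varphi$ is occupied. As the brackets alternate, each transition vacates an occupied state and occupies an unoccupied one. So exactly one state is occupied throughout, and the transitions form a walk from $\varphi$ to $\varphi$. This walk begins with the return transition, which proves $(\dagger)$.

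*Upper bound.* Fix $n$. We describe the colourings, and show that they separate each template of length at most $n$.

A checker uses the parity of the largest $r$ such that her content ends in $(\langle\rangle)^r$. In the two readings her content ends in $\star\,\langle\rangle\,y_p$ and in $\star\,y_p\,\langle\rangle$, respectively. Suppose $y_p\notin(\langle\rangle)^*$, and write $y_p=y'(\langle\rangle)^r$, where $y'$ is nonempty and does not end in $\langle\rangle$. Then neither $\rangle\,y'$ nor $\star\,y'$ ends in $\langle\rangle$. Her two numbers are therefore $r$ and $r+1$, and she separates the template. By $(\dagger)$, we may now assume that $u_4$ is an accepting run, say for $(X,F(X),\bullet^m)$.

Consider the graph on the words over $\Lambda$ of length at most $n$, with an edge between $Y$ and $F(Y)$ whenever both are vertices and they differ. As $F$ is a partial function, every subgraph has at most as many edges as vertices, and so has a vertex of degree at most two. The graph therefore has a proper $3$-colouring $\kappa$. Left and right both apply $\kappa$ to the content between their last two $\star$. In the first reading both find there the word $V$ spelled by $u_3$. In the second reading left finds $X$ and right finds $F(X)$. If neither separates the template, then $\kappa(X)=\kappa(V)=\kappa(F(X))$, so that $X=F(X)$.

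In that case the first block of $X$ lists an initial part of the run of $T$, with at most $n$ configurations. So $1\le m\le\mu(n)$. The counter uses the number of $\bullet$ after her last $\star$, modulo $\mu(n)+1$. Her two numbers differ by $m$, so she separates the template.

*Lower bound.* Suppose that $\mu$ is unbounded and that $\chi(n)\le q$ for all $n$. Choose a block $y$ that is fixed by $F$ and has at least $q$ signalling configurations. By Lemma 12, choose $N$ with $s_2(N+1)>q^2$. For all $0\le i<j<l\le N$ and $0\le i'<j'\le q$, fix a template in which

- $u_0$ consists of copy letters spelling $y^i$, followed by $i'$ ticks;
- $u_3$ consists of copy letters spelling $y^{j-i}$;
- $u_4$ is an accepting run for $(y^{l-j},y^{l-j},\bullet^{j'-i'})$;
- $u_6$ consists of copy letters spelling $y^{N-l}$, followed by $q-j'$ ticks;
- $u_1,u_2,u_5$ are empty.

These are finitely many templates. By Lemma 14, some family of colourings with $q$ colours, depending only on content, separates them all.

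The guard sees the same content in both readings, and by $(\dagger)$ so does every checker. Left and right both see the contents
$$y^i\star y^{j-i}\star y^{N-j}\qquad\text{and}\qquad y^j\star y^{l-j}\star y^{N-l}$$
in the first and the second reading, respectively. Colour each pair $(i,j)$ with the two colours that left and right give to $y^i\star y^{j-i}\star y^{N-j}$. By the choice of $N$, there are $i<j<l$ such that $(i,j)$ and $(j,l)$ get the same colours.

The counter sees the contents $\bullet^{i'}\star\bullet^{q-i'}$ and $\bullet^{j'}\star\bullet^{q-j'}$. By the pigeonhole principle, these get the same colour for some $i'<j'$. No observer separates the template for these five numbers, which is a contradiction. ∎

**Corollary 17.** *Given a finite set of agents and a communication pattern for them, deciding whether $\beta$ is bounded is $\Sigma^0_2$-complete. This remains so for patterns without backlog.*

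*Proof.* By Lemma 3 the answer does not depend on the finite initial model. The value $\beta(n)$ is computable by exhaustive search, so the problem is in $\Sigma^0_2$. Finiteness of a recursively enumerable set, given by an index, is $\Sigma^0_2$-complete [12]. Let $T$ enumerate the set, run forever, and signal once for each new element. By Prop. 16, $\beta$ is bounded iff the set is finite. ∎

**Corollary 18.** *For each computable, nondecreasing, unbounded $f:\mathbb N\to\mathbb N$ there is a pattern without backlog such that $\beta(n)\to\infty$ and $\beta(n)\le f(n)+O(1)$.*

*Proof.* For $m=1,2,\dots$, let $T$ compute the least $n_m$ with $f(n_m)\ge m$, wait $n_m$ steps, and then signal once. Then $\mu$ is unbounded and $\mu\le f$. Apply Prop. 16. ∎

## 7 Conclusions and further research

We compared two ways of reproducing a round of an iterated communication pattern up to isomorphism, starting from a finite model. If preconditions may inspect the whole world, the action model has bounded or exponential size, and a simple test says which. If the information has to pass through local variables, the same test separates linearly many variables from at most logarithmically many. Among the latter patterns there are infinitely many growth rates, and boundedness is undecidable.

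We have not determined all possible rates. For example, we do not know whether any lies strictly between $\log\log n$ and $\log n$. Our patterns use many auxiliary agents, and it would be interesting to find the least number of agents for which an intermediate rate occurs. Finally, our lower bounds concern isomorphism. If one only asks for collective bisimilarity with respect to the original variables, different histories may be identified, and the cost of a round remains open.
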